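# ON THE EXACT ERROR PROBABILITY OF THE EIGENVALUE-GAP ESTIMATOR IN A GAUSSIAN SPIKED POPULATION MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of spikes of a covariance matrix can be estimated by comparing the gaps between sample eigenvalues with a threshold. Passemier and Yao proved, without a rate, that this estimator is consistent when the threshold tends to zero more slowly than $n^{-2/3}$. We consider real Gaussian data, a dimension asymptotically proportional to the sample size $n$, and fixed distinct spikes above the phase transition. For every such threshold we find the error probability up to a factor $1+o(1)$, whether the noise variance is known or estimated. It is the product of an upper tail probability and a Laplace transform of largest eigenvalues of white Wishart matrices. For a threshold of $r$ Tracy–Widom units, the second factor equals $\exp\{(4\sqrt2/3+o(1))r^{3/4}\}$. We also obtain the right tail, with its constant, of the first gap at the edge of the Gaussian orthogonal ensemble.

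## 1. Introduction

A spiked covariance matrix is a multiple of the identity perturbed in a few directions. It describes a few sources observed through white noise in signal processing, and a few factors driving many series in econometrics. In both fields the number $q_0$ of these directions has to be estimated, often in a dimension $p$ comparable to the sample size $n$.

Kritchman & Nadler [4] do this by comparing each sample eigenvalue with the edge of the noise spectrum. Onatski [3] and Passemier & Yao [1, 2] use the gaps between consecutive eigenvalues. The estimator $\hat q_n$ of [1] stops at the first gap smaller than a threshold $d_n$, and it is consistent whenever $d_n\to0$ and $n^{2/3}d_n\to\infty$. How fast can its error probability tend to zero?

The answer depends on the right tail of the gap between the two largest noise eigenvalues. For the Gaussian unitary ensemble, the limit law of this gap was found by Witte, Bornemann & Forrester [5]. Perret & Schehr [6] extracted its tail from a Painlevé system and discovered a term of order $r^{3/4}$ in the exponent. For other symmetry classes, including real matrices, they predicted the leading term and left the corrections open [7]. Comtet, Le Doussal & Smith [8] studied the gap at large Dyson index. Sharp estimates also exist for the largest eigenvalue alone [9] and for the probability that a half-line contains a given number of points [10]. To our knowledge, the corrections for the real gap were not known even in the limit. Moreover, a limit law is not enough here, since $n^{2/3}d_n$ diverges with $n$.

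In this paper, we answer the question for real Gaussian data with fixed distinct spikes above the phase transition, when $p/n\to c\in(0,\infty)$. We give an asymptotic equivalent of $\mathbb P(\hat q_n\ne q_0)$ for all the thresholds allowed in [1]. If $r_n$ is the threshold in Tracy–Widom units, it implies
$$\log\mathbb P(\hat q_n\neq q_0)=-J(r_n)+\Big(\frac{4\sqrt2}{3}+o(1)\Big)r_n^{3/4},$$
where $J(r_n)\sim\frac23r_n^{3/2}$ is explicit. Gaussian data satisfy the hypotheses of [1], so no better rate holds under those hypotheses. For the two highest points $a_1>a_2$ of the edge process of the Gaussian orthogonal ensemble (GOE), we deduce that, as $r\to\infty$,
$$\mathbb P(a_1-a_2\ge r)\sim \frac{e^{1/4+\zeta'(-1)/2}}{2^{151/96}\,r^{25/64}}\exp\Big(-\frac23r^{3/2}+\frac{4\sqrt2}{3}r^{3/4}-\frac{2^{7/4}}{3}r^{3/8}\Big),\tag{1.1}$$
where $\zeta$ is the Riemann zeta function. This settles the large-gap part of the question of [7] for real matrices.

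Section 2 fixes the model and the scaling. Section 3 contains the main theorem, its proof, and its consequences for the choice of $d_n$. An unknown variance is treated in Section 4. In Section 5 we compare our result with the rule of Kritchman & Nadler and the formula of Perret & Schehr, and we prove (1.1). Sections 6 and 7 discuss equal spikes and possible extensions.

## 2. Spiked Population Model

Let $\mathsf x_1,\dots,\mathsf x_n$ be independent $\mathcal N(0,V)$ vectors in $\mathbb R^p$, where $p/n\to c\in(0,\infty)$ and
$$\operatorname{spec}(V)=\sigma^2(\alpha_1,\dots,\alpha_{q_0},1,\dots,1),\qquad \alpha_1\ge\dots\ge\alpha_{q_0}>1+\sqrt c .$$
The integer $q_0\ge0$ and the spikes $\alpha_j$ are fixed. Let $\lambda_{n,1}\ge\dots\ge\lambda_{n,p}$ be the eigenvalues of $\mathsf S_n=n^{-1}\sum_i\mathsf x_i\mathsf x_i^\top$, and let $\delta_{n,j}=\lambda_{n,j}-\lambda_{n,j+1}$. With $\phi(\alpha)=\alpha+c\alpha/(\alpha-1)$ and $b=(1+\sqrt c)^2$, Baik and Silverstein [11] showed that
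$$\lambda_{n,j}\to\sigma^2\phi(\alpha_j)\quad(j\le q_0),\qquad \lambda_{n,q_0+1}\to\sigma^2 b.\tag{2.1}$$
Given a fixed bound $\bar q>q_0$, the estimator of [1] is
$$\hat q_n=\min\{j\ge0:\ \delta_{n,j+1}<\sigma^2d_n\}\wedge\bar q.\tag{2.2}$$

In the proofs we take $\sigma^2=1$ and $V$ diagonal, which is no restriction. The last $p-q_0$ rows of the data matrix then form a standard Gaussian matrix $W$. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $W^\top W$, and let $N\le m$ be the two dimensions of $W$. We use the edges and scales
$$x_\pm=N+m-1\pm\sqrt{(2N-1)(2m-1)+1},\qquad \omega=\Big(\frac{4x_+^2}{x_+-x_-}\Big)^{1/3},$$
$$\epsilon=\frac{\omega}{x_+},\qquad \epsilon'=\frac{\omega}{x_+-x_-}.$$
Thus $x_+=(\sqrt N+\sqrt m)^2+O(1)$ and $\epsilon\asymp\epsilon'\asymp n^{-2/3}$. Also $\omega=\beta_{p/n}\,n^{1/3}(1+O(1/n))$, where $\beta_c=(1+\sqrt c)(1+c^{-1/2})^{1/3}$ is the constant used in [1]. Define
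$$Q(t)=\frac{t(1+\epsilon't)}{(1+\epsilon t)^2},\qquad J(r)=\int_0^r\sqrt{Q(t)}\,dt,\qquad r_n=\frac{nd_n}{\omega}.$$

We call a sequence $r=r_n$ *admissible* if $r\to\infty$ and $\epsilon r\to0$. These are exactly the conditions of [1] on $d_n$. They imply $Q(r)\sim r$ and $J(r)=\frac23r^{3/2}(1+O(\epsilon r))$.

Finally, let $Y$ be a standard Gaussian $(N-1)\times(m-1)$ matrix, with operator norm $\|Y\|$, and put
$$\xi_j=\frac{\mu_j-x_+}{\omega},\qquad Z=\frac{\|Y\|^2-x_+}{\omega}.$$
The dependence on $n$ is usually omitted. The letter $C$ denotes constants independent of $n$, and $n$ is assumed large. An asymptotic statement proved for all admissible sequences holds uniformly on $[r/A,Ar]$ for each fixed $A>1$.

## 3. Case of Distinct Spikes and Known Variance

### 3.1. Error probability

**Theorem 3.1.** *In the model of Section 2, assume that the spikes are distinct, that $d_n\to0$ and that $n^{2/3}d_n\to\infty$. With $r=r_n$ and $\theta=\sqrt{Q(r)}$,*
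$$\mathbb P(\hat q_n\ne q_0)\sim\Pi(r):=\frac{e^{-J(r)}}{4\sqrt\pi\,r^{3/4}}\;\mathbb E\,e^{-\theta Z},\tag{3.1}$$
*and*
$$\log\mathbb E\,e^{-\theta Z}\sim\frac{4\sqrt2}{3}\,r^{3/4}.\tag{3.2}$$

We will use two known results. The first is due to Johnstone [12]; for the joint convergence see Ramírez, Rider & Virág [13].

**Proposition 3.2.** *The pair $(\xi_1,\xi_2)$ converges in law to $(a_1,a_2)$, and $Z$ converges in law to $a_1$. In particular, a standard Gaussian matrix whose dimensions $n_1,n_2$ are asymptotically proportional to $n$ has norm $\sqrt{n_1}+\sqrt{n_2}+O_{\mathbb P}(n^{-1/6})$.*

The second gives the tails of $a_1$ (Tracy & Widom [14], Baik, Buckingham & DiFranco [15]).

**Proposition 3.3.** *As $s\to+\infty$, with $\tau_1=2^{-11/48}e^{\zeta'(-1)/2}$,*
$$\mathbb P(a_1>s)\sim\frac{e^{-\frac23s^{3/2}}}{4\sqrt\pi\,s^{3/4}},\qquad \mathbb P(a_1\le-s)\sim\frac{\tau_1}{s^{1/16}}\exp\Big(-\frac{s^3}{24}-\frac{s^{3/2}}{3\sqrt2}\Big).$$

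### 3.2. The white case

The main task is to estimate $\mathbb P(\xi_2\le -s\mid\xi_1=t)$ with a vanishing relative error when $t$ and $s$ are both large.

Put $K=N-1$, $a=(m-N-1)/2$ and $w(x)=x^ae^{-x/2}$. The eigenvalues $\mu_1>\dots>\mu_N$ have density proportional to $\prod_{i<j}(\mu_i-\mu_j)\prod_jw(\mu_j)$. The eigenvalues $\nu_1>\dots>\nu_K$ of $YY^\top$ have a density of the same form, with the same weight. Let
$$D(x)=\prod_{j=1}^K(x-\nu_j),\qquad H(x,y)=\mathbb E\big[D(x)\mathbf 1_{\{\nu_1\le y\}}\big],\qquad L(x)=\mathbb E D(x).$$
For $0<y\le x$ and a normalizing constant $C_n$,
$$\mathbb P(\mu_1\in dx,\ \mu_2\le y)=C_n\,w(x)H(x,y)\,dx.\tag{3.3}$$

We use the coordinates $x=x_++\omega t$ and $y=x_+-\omega s$, and set
$$\psi=xw(x)H,\qquad\psi_0=xw(x)L,\qquad k(t,s)=-\partial_s\log H\ge0,$$
$$\Phi(s)=\mathbb P(Z\le-s),\qquad k(s)=-\Phi'(s)/\Phi(s).$$

The next lemma rests on a loop equation, which closes for real matrices. Equations of this kind appear in Bloemendal & Virág [16] and Rumanov [17].

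**Lemma 3.4.** *We have $\partial_t^2\psi_0=Q\psi_0$ and, for $0<y<x$,*
$$\partial_t^2\psi=(Q+\Delta)\psi,\qquad \Delta(t,s)=\frac{2k(t,s)}{t+s}\cdot\frac{1-\epsilon s}{1+\epsilon t}.\tag{3.4}$$
*Moreover, $k(t,s)$ is nondecreasing in $t$ and tends to $k(s)$ as $t\to\infty$.*

*Proof.* On $[0,y]^K$ let $\varrho=D(x)\prod_{i<j}|\nu_i-\nu_j|\prod_jw(\nu_j)$, and let $v(\nu)=\nu/(x-\nu)$. Since $vw$ vanishes at $0$,
$$\int_{[0,y]^K}\sum_j\partial_j\big(v(\nu_j)\varrho\big)=v(y)\,\partial_y\!\int_{[0,y]^K}\varrho .$$
Write $S_i=\sum_j(x-\nu_j)^{-i}$. Differentiating in turn $v$, the Vandermonde factor, $w$ and $D$ shows that the integrand on the left is $\varrho$ times
$$xS_2+\frac x2(S_1^2-S_2)+\Big(aS_1-\frac{xS_1-K}{2}\Big)-(xS_2-S_1).$$
As $D'=S_1D$ and $D''=(S_1^2-S_2)D$, we obtain
$$xH_{xx}+(2a+2-x)H_x+KH=\frac{2y}{x-y}H_y .$$
The same computation on $(0,\infty)^K$ shows that $L$ satisfies this equation with right-hand side zero. The factor $xw(x)$ removes the first derivative:
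$$\psi_{xx}=\Big(\frac{(x-x_+)(x-x_-)}{4x^2}+\frac{2y}{x(x-y)}\frac{H_y}{H}\Big)\psi .$$
In the coordinates $(t,s)$ this is (3.4), and the equation for $\psi_0$ follows likewise.

A nonnegative function $g$ is called $\mathrm{MTP}_2$ if $g(z\vee z')g(z\wedge z')\ge g(z)g(z')$. This property is preserved by products and by integrating out variables (Karlin & Rinott [18]). It holds for $(x-\nu_j)_+$, for $(\nu_i-\nu_j)_+$, for $\mathbf 1_{\{\nu_1\le y\}}$ and for functions of one variable. Hence $\partial_x\partial_y\log H\ge0$ when $x>y$, which is the stated monotonicity. The limit follows because $H$ is a polynomial in $x$ with leading coefficient $\Phi(s)$. ∎

We next estimate the lower tail. The relation $\log\Phi(s)\sim-s^3/24$ is proved in [9] for $1\ll s\le n^{1/9-\delta}$, following the approach of [13]; see also [22, Appendix C] for nearly square matrices. We need a larger range, as well as bounds on the derivatives $k$, so we give a proof.

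**Lemma 3.5.**

*(i) For each $\eta\in(0,1)$ there are $s_\eta,\delta_\eta>0$ such that*
$$k(s)\ge k(t,s)\ge(1-\eta)s^2/8\qquad\text{for } s_\eta\le s\le\delta_\eta/\epsilon,\quad t\ge1-s/2.$$

*(ii) We have $k(0)=O(1)$. If $s\to\infty$ and $\epsilon s\to0$, then $\log\Phi(s)\sim-s^3/24$ and $k(s)\sim s^2/8$.*

*Proof.* (i) On the interval $[-s/2,1-s/2]$, Lemma 3.4 gives
$$Q+\Delta\le-(1-C\epsilon s)(s/2-1)+\frac{4k(1-s/2,s)}{s}.$$
The solution $\psi$ of (3.4) is positive on this interval of length one. By Sturm's comparison theorem, the right-hand side is therefore at least $-\pi^2$. This proves (i) at $t=1-s/2$, and monotonicity in $t$ gives the rest.

(ii) Integrating (i) yields $\log\Phi(s)\le-(1-o(1))s^3/24$. We prove the reverse inequality by a change of measure.

Put $K'=m-1$. By bidiagonalization [19], $\|Y\|$ is distributed as the largest eigenvalue of a symmetric tridiagonal $2K\times2K$ matrix $T$ with zero diagonal and independent entries
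$$T_{2i+1,2i+2}\sim\chi_{K'-i},\qquad T_{2i+2,2i+3}\sim\chi_{K-1-i}.$$
We say that these two entries, and the rows $2i+1$ and $2i+2$, have level $i$. Put $\Lambda=\sqrt K+\sqrt{K'}$ and $\ell=\epsilon\sqrt{KK'}$. Then
$$\Lambda^2=x_++O(1),\qquad \ell^{-2}\asymp\epsilon,\qquad \ell\epsilon^2\Lambda^2\to1 .$$

Fix an integer $B\ge3$, and let $l=\lceil s\ell/B\rceil$ and $\gamma_j=s(1-j/B)$. Let $I_j$ be the set of levels in $[jl,(j+1)l)$ for $0\le j<B$, and let $I_B$ contain the remaining levels. Define a law $\tilde{\mathbb P}$ by lowering the two degrees of freedom at each level of $I_j$ by
$$e_j'=\big\lceil\tfrac12\epsilon\Lambda\gamma_j\sqrt{K'}\big\rceil\quad\text{and}\quad e_j=\big\lceil\tfrac12\epsilon\Lambda\gamma_j\sqrt{K}\big\rceil,$$
respectively. All these numbers, and also $Bl$, are $o(n)$.

By Taylor's formula for $\log\Gamma$, the relative entropy of $\chi_{\nu-e}$ with respect to $\chi_\nu$ is $(1+o(1))e^2/(4\nu)$ when $\nu\to\infty$ and $e=o(\nu)$. Therefore
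$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\sim l\sum_{j<B}\frac{\epsilon^2\Lambda^2\gamma_j^2}{8}\le(1+o(1))\Big(1+\frac1B\Big)^2\frac{s^3}{24}.\tag{3.5}$$

For $j<B$, let $T_j$ be the principal submatrix of $T$ on the levels $I_j\cup I_{j+1}$. Under $\tilde{\mathbb P}$, its entries are stochastically dominated by those of the upper left corner of the tridiagonal model with dimensions $K-jl-e_{j+1}$ and $K'-jl-e'_{j+1}$. The largest eigenvalue of a nonnegative matrix is monotone in its entries. So Proposition 3.2 and the concavity of the square root give
$$\lambda_{\max}(T_j)\le\Lambda\Big(1-\frac\epsilon2\Big(\frac{jl}{\ell}+\gamma_{j+1}\Big)\Big)+O_{\tilde{\mathbb P}}(\epsilon\Lambda),$$
and here $jl/\ell+\gamma_{j+1}\ge s(1-1/B)$.

Choose functions $g_0,\dots,g_{B-1}$ of the row index such that $\sum_jg_j^2=1$, each $g_j$ is supported on the rows of $T_j$, and each is $C/l$-Lipschitz. For a unit vector $v$, the usual localization identity reads
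$$v^\top Tv=\sum_j(g_jv)^\top T(g_jv)+\sum_iT_{i,i+1}v_iv_{i+1}\sum_j\big(g_j(i)-g_j(i+1)\big)^2 .$$
Thus $\lambda_{\max}(T)\le\max_j\lambda_{\max}(T_j)+O_{\tilde{\mathbb P}}(\Lambda/l^2)$, and $\Lambda/l^2=o(\epsilon\Lambda)$. Hence the event $\mathcal A=\{Z\le-(1-2/B)s\}$ satisfies $\tilde{\mathbb P}(\mathcal A)\to1$.

Now combine (3.5) with the entropy inequality $\log\mathbb P(\mathcal A)\ge-(\mathrm{KL}+\log2)/\tilde{\mathbb P}(\mathcal A)$. Replacing $s$ by $s/(1-2/B)$ and then letting $B\to\infty$ proves $\log\Phi(s)\sim-s^3/24$.

By Prékopa's theorem [20], the increasing function $\rho\mapsto\log\mathbb P(\|Y\|\le\rho)$ is concave. So $\log\Phi$ is concave and $k(s)$ is nondecreasing. It follows that
$$k(s)\le\frac{1}{\eta s}\log\frac{\Phi(s)}{\Phi((1+\eta)s)}\sim\frac{(1+\eta)^3-1}{24\eta}\,s^2 .$$
Letting $\eta\to0$ and using (i) gives $k(s)\sim s^2/8$. Similarly, $k(0)\le\log(\Phi(0)/\Phi(1))=O(1)$ by Proposition 3.2. ∎

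The function $\psi_0$ is positive near infinity and tends to zero there. On $[0,\infty)$ it is convex wherever it is positive, so it has no zero on that half-line. We may therefore write (3.3), for $t>0$ and $-t\le s<1/\epsilon$, as
$$\mathbb P(\xi_1\in dt,\ \xi_2\le-s)=f(t)\,u(t,s)\,dt,\qquad u=\frac{H}{L},\quad f(t)\propto\frac{\psi_0(t)}{1+\epsilon t}.\tag{3.6}$$

**Lemma 3.6.**

*(i) For $t\ge1$ we have $-(\log f)'\ge\sqrt Q$ and*
$$-(\log f)'=\sqrt Q+\frac{Q'}{4Q}+O(Q^{-5/2}+\epsilon)=\sqrt Q+O(1/Q).$$

*(ii) For $t>0$ and $-t\le s<1/\epsilon$,*
$$\Phi(s)\le u(t,s)\le\Phi(s)\exp\big(2k(s\vee0)/\sqrt t\big).$$

*(iii) If $r$ is admissible, $t\sim r$ and $s\asymp r^{1/4}$, then*
$$u(t,s)\sim\Phi(s)\exp\big(s^2/(4\sqrt r)\big).$$

*Proof.* On $(0,\infty)$ we have $Q'=(1+(2\epsilon'-\epsilon)t)/(1+\epsilon t)^3$. Hence $0<Q'\le C$ and $|Q''|\le C\epsilon\le C/Q$. Also $Q(\infty)=\omega^2/4$.

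Suppose that $g'=g^2-P$ and $\tilde g'=\tilde g^2-\tilde P$, and that $g$ and $\tilde g$ both tend to $\omega/2$ at infinity. Solving the linear equation for their difference gives
$$g(t)-\tilde g(t)=\int_t^\infty(P-\tilde P)(\tau)\exp\Big(-\int_t^\tau(g+\tilde g)\Big)d\tau.\tag{3.7}$$
The functions $h_0=-\partial_t\log\psi_0$ and $h=-\partial_t\log\psi$ are of this type, with $P=Q$ and $P=Q+\Delta$ respectively.

(i) Apply (3.7) to $g=h_0$ and $\tilde g=\sqrt Q$. Here $P-\tilde P=(\sqrt Q)'\ge0$, so $h_0\ge\sqrt Q$. Next take $\tilde g=\sqrt Q+Q'/(4Q)$. Then
$$P-\tilde P=\Big(\frac{Q'}{4Q}\Big)'-\Big(\frac{Q'}{4Q}\Big)^2=O(Q^{-2}),\qquad g+\tilde g\ge2\sqrt Q .$$
Since $Q$ increases, $h_0-\tilde g=O(Q^{-5/2})$. It remains to note that $-(\log f)'=h_0+\epsilon/(1+\epsilon t)$.

(ii) As $u(\infty,s)=\Phi(s)$, we have
$$\log\frac{u(t,s)}{\Phi(s)}=\int_t^\infty(h-h_0).\tag{3.8}$$
By (3.7), $h\ge h_0$, which gives the lower bound. For $s\ge0$, the same formula and Lemma 3.4 give
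$$h(t)-h_0(t)\le\frac{\sup_{\tau\ge t}\Delta(\tau,s)}{2\sqrt{Q(t)}}\le\frac{k(s)}{t(1+\epsilon t)\sqrt{Q(t)}}\le\frac{k(s)}{t^{3/2}},\tag{3.9}$$
and the upper bound follows. For $s<0$ it follows from the case $s=0$, because $\partial_s\log(u/\Phi)=k(s)-k(t,s)\ge0$. The endpoint $s=-t$ is obtained by continuity.

(iii) The upper bound follows from (ii) and Lemma 3.5(ii). For the lower bound, fix $A>1$. Uniformly for $\tau\in[t,At+1]$, Lemma 3.5 gives $\Delta(\tau,s)\ge(1-o(1))s^2/(4\tau)$, while (i) and (3.9) give $h+h_0\sim2\sqrt\tau$. Keeping only an interval of length one in (3.7), we find
$$(h-h_0)(\tau)\ge(1-o(1))\frac{s^2}{8\tau^{3/2}},\qquad t\le\tau\le At .$$
So (3.8) is at least $(1-A^{-1/2}-o(1))s^2/(4\sqrt r)$. Since $s^2/\sqrt r$ is bounded, we conclude by letting $A\to\infty$. ∎

**Proposition 3.7.** *Let $r$ be admissible, and put $G(r)=\mathbb P(\xi_1-\xi_2\ge r)$. Then (3.2) holds, and*
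$$\mathbb P(\xi_1>r)\sim\frac{e^{-J(r)}}{4\sqrt\pi\,r^{3/4}},\qquad G(r)\sim\mathbb P(\xi_1>r)\,\mathbb E e^{-\theta Z}\sim\Pi(r).$$

*Proof.* *The largest eigenvalue.* On $(0,\infty)$ the density of $\xi_1$ is $f(t)u(t,-t)$. By Lemma 3.6(ii) and the tightness of $Z$, $u(t,-t)\to1$ uniformly for $t\ge r$. Lemma 3.6(i) then gives
$$\mathbb P(\xi_1>r)\sim f(r)/\theta.\tag{3.10}$$

Let $\rho\le r$ tend to infinity so slowly that $\mathbb P(\xi_1>\rho)\sim\mathbb P(a_1>\rho)$ and $J(\rho)=\frac23\rho^{3/2}+o(1)$. By (3.10) at $\rho$ and Proposition 3.3, the value of $fQ^{1/4}e^J$ at $\rho$ tends to $1/(4\sqrt\pi)$. By Lemma 3.6(i), the logarithm of this function varies by $O(\rho^{-3/2}+\epsilon r)=o(1)$ between $\rho$ and $r$. This proves the first equivalent.

*The Laplace transform.* We have $\mathbb Ee^{-\theta Z}=\theta\int_{\mathbb R} e^{\theta s}\Phi(s)\,ds$. On $s\ge0$, the function $\theta s-s^3/24$ is maximal at $s_0=\sqrt{8\theta}\sim2\sqrt2\,r^{1/4}$. Let $\mathcal W=[s_0/2,2s_0]$. By Lemma 3.5(ii),
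$$\log\int_{\mathcal W}e^{\theta s}\Phi(s)\,ds\sim\frac23\theta s_0\sim\frac{4\sqrt2}{3}r^{3/4}.\tag{3.11}$$

For $t\ge1$ we have $u(t,s)\le u(t,-t)\le C$. Integrating Lemma 3.5(i) with $\eta=1/8$ gives, with $\delta=\delta_{1/8}$,
$$\Phi(s)\le u(t,s)\le Ce^{-7s^3/192},\qquad 0\le s\le\delta/\epsilon.\tag{3.12}$$
Hence $e^{\theta s}\Phi(s)$ and $e^{\theta s}u(t,s)$ are at most $Ce^{\theta s}$ for $s\le s_0/2$, and at most $Ce^{-\theta s/6}$ for $2s_0\le s\le\delta/\epsilon$. These bounds integrate to $O(e^{\theta s_0/2})$, which is negligible by (3.11).

Finally, $\Phi$ vanishes beyond $1/\epsilon$, so the range $s>\delta/\epsilon$ contributes at most $\epsilon^{-1}e^{\theta/\epsilon}\Phi(\delta/\epsilon)=o(1)$. Thus
$$\mathbb Ee^{-\theta Z}\sim\theta\int_{\mathcal W}e^{\theta s}\Phi(s)\,ds,\tag{3.13}$$
and (3.2) follows.

*The gap.* We first show that $\mathbb P(\xi_2\le-r/2)\le e^{-r^3/C}$. We can realize $Y$ as a submatrix of $W$ or of $W^\top$, so $\mathbb P(\xi_1\le-r/8)\le\Phi(r/8)$, which (3.12) controls. For $t\ge-r/8$, formula (3.3) and Lemma 3.5(i) give
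$$\mathbb P(\xi_2\le-r/2\mid\xi_1=t)\le\exp\Big(-\int_{r/3}^{r/2}k(t,s)\,ds\Big)\le e^{-r^3/C}.$$
This proves the claim.

If $\xi_1\le r/2$ and $\xi_1-\xi_2\ge r$, then $\xi_2\le -r/2$. So (3.6) gives
$$G(r)=\int_{-\infty}^{r/2}f(r-s)\,u(r-s,s)\,ds+O(e^{-r^3/C}).$$
The remainder is $o(f(r))$. By Lemma 3.6(i), $f(r-s)\le Cf(r)e^{\theta s}$ for all $s\le r/2$. The bounds following (3.12) then show that the integral outside $\mathcal W$ is $O(f(r)e^{\theta s_0/2})$.

Uniformly on $\mathcal W$, parts (i) and (iii) of Lemma 3.6 give
$$f(r-s)\sim f(r)\exp\Big(\theta s-\frac{s^2}{4\sqrt r}\Big),\qquad u(r-s,s)\sim\Phi(s)\exp\Big(\frac{s^2}{4\sqrt r}\Big).$$
The two quadratic terms cancel. Therefore $G(r)\sim f(r)\int_{\mathcal W}e^{\theta s}\Phi(s)\,ds$, and we conclude by (3.10) and (3.13). ∎

The proof also shows how a large gap arises. Given $\xi_1-\xi_2\ge r$, the ratio $(r-\xi_1)/r^{1/4}$ tends to $2\sqrt2$ in probability. So the top eigenvalue stays below $r$, and the rest of the spectrum retreats to make up the difference. Perret and Schehr [6] found the same saddle point in the unitary case.

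### 3.3. Proof of Theorem 3.1

We must pass from the white eigenvalues to the sample eigenvalues. Their closeness is the sticking phenomenon of Benaych-Georges, Guionnet & Maïda [21]. We need a version with an exponentially small exceptional event and an error bound independent of $W$.

**Lemma 3.8.** *There is a variable $U\sim\chi^2_{2q_0}$, independent of $W$, such that with probability at least $1-e^{-n/C}$,*
$$\mu_j-CU\le n\lambda_{n,q_0+j}\le\mu_j,\qquad j=1,2 .$$
*The spikes need not be distinct.*

*Proof.* The case $q_0=0$ is trivial, with $U=0$. Otherwise let $A=\operatorname{diag}(\alpha_1,\dots,\alpha_{q_0})$. In an eigenbasis of $W^\top W$, the nonzero eigenvalues of $n\mathsf S_n$ are those of the quadratic form
$$\mathcal Q(v)=\sum_{i=1}^n\mu_iv_i^2+\langle z(v),Az(v)\rangle,\qquad z(v)=\sum_{i=1}^nv_iz_i,$$
where the $z_i$ are independent $\mathcal N(0,I_{q_0})$ vectors, independent of $W$. The upper bound is Weyl's inequality.

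Choose $\alpha_*\in(1+\sqrt c,\alpha_{q_0})$ and let $\tau=\phi(\alpha_*)>b$. By the Marčenko–Pastur law, $\sum_{i\ge3}(n\tau-\mu_i)^{-1}\to1/\alpha_*$. Since $1/\alpha_*>1/\alpha_{q_0}$, there is $\eta>0$ such that, with probability at least $1-e^{-n/C}$,
$$\mu_1\le\frac{n(\tau+b)}2,\qquad\sum_{i\ge3}\frac{z_iz_i^\top}{n\tau-\mu_i}\succeq A^{-1}+2\eta I .$$
Here we use Gaussian concentration for $\|W\|$, the bounded differences inequality over the rows of $W$ for the spectral sum truncated at $n(\tau+b)/2$, and Bernstein's inequality conditionally on $W$.

Put $U=|z_1|^2+|z_2|^2$ and $\lambda=\mu_j-2U/\eta$. Given $v_1,\dots,v_j\in\mathbb R$ and $e\in\mathbb R^{q_0}$, set $v_i=\langle z_i,e\rangle/(n\tau-\mu_i)$ for $i\ge3$, and $v_2=0$ if $j=1$. We have $\langle z,Az\rangle\ge2\langle e,z\rangle-\langle e,A^{-1}e\rangle$, and $\lambda\le n\tau$ on the above event. Hence
$$\begin{aligned}\mathcal Q(v)-\lambda|v|^2&\ge\frac{2U}{\eta}\sum_{i\le j}v_i^2+2\Big\langle e,\sum_{i\le j}v_iz_i\Big\rangle+2\eta|e|^2\\&\ge\frac U\eta\sum_{i\le j}v_i^2+\eta|e|^2 .\end{aligned}$$
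So $\mathcal Q-\lambda|\cdot|^2$ is positive definite on a subspace of dimension $q_0+j$. The min–max principle gives $n\lambda_{n,q_0+j}\ge\lambda$. ∎

*Proof of Theorem 3.1.* Relation (3.2) is part of Proposition 3.7. It gives $\log\Pi(r)\sim-\frac23r^{3/2}=-o(n)$, so events of probability $e^{-n/C}$ are negligible. By (2.2),
$$\{\hat q_n\ne q_0\}=\bigcup_{j\le q_0}\{\delta_{n,j}<d_n\}\cup\{\delta_{n,q_0+1}\ge d_n\}.$$

*Case of $j\le q_0$.* Each $\sqrt{\lambda_{n,j}}$ is a $Cn^{-1/2}$-Lipschitz function of standard Gaussian variables, and the $q_0+1$ limits in (2.1) are distinct. By Gaussian concentration,
$$\mathbb P(\delta_{n,j}<1/C)\le e^{-n/C}.\tag{3.14}$$

*Case of $j=q_0+1$.* The function $\vartheta\mapsto\log\mathbb Ee^{-\vartheta Z}$ is convex, and by (3.2) it is $O(r^{3/4})$ for $\vartheta\asymp\sqrt r$. Its derivative there is thus $O(r^{1/4})$. It follows that $(\log\Pi)'=O(\sqrt r)$ on $[r/2,2r]$. Proposition 3.7 now gives, uniformly in $v$,
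$$\begin{aligned}G(r+v)&=G(r)\exp\big(o(1)+O(\sqrt r\,|v|)\big),&&|v|\le r/2,\\ G(r-v)&\le2G(r)\exp(C\sqrt r\,v),&&v\ge0 .\end{aligned}\tag{3.15}$$
For $v>r/2$, the second line uses only $G\le1$ and $G(r)\ge e^{-Cr^{3/2}}$.

By Lemma 3.8 and the independence of $U$ and $W$,
$$\mathbb E\,G(r+CU/\omega)-e^{-n/C}\le\mathbb P(\delta_{n,q_0+1}\ge d_n)\le\mathbb E\,G(r-CU/\omega)+e^{-n/C}.$$
We have $\sqrt r/\omega\asymp\sqrt{\epsilon r}\to0$ and $\mathbb Ee^{U/4}<\infty$. By (3.15) and dominated convergence, both expectations are equivalent to $G(r)$.

*Conclusion.* The first case contributes $o(\Pi(r))$ and the second contributes $(1+o(1))\Pi(r)$. This proves (3.1). ∎

### 3.4. Choice of the threshold

**Corollary 3.9.** *Under the assumptions of Theorem 3.1, the following hold.*

*(i) We have $\log\mathbb P(\hat q_n\ne q_0)\sim-\frac23\,n\,(d_n/\beta_c)^{3/2}$. In particular, no threshold allowed in [1] makes the error exponentially small in $n$.*

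*(ii) For the threshold $d_n=4\beta_c\sqrt{2\log\log n}\;n^{-2/3}$ used in [1],*
$$\log\mathbb P(\hat q_n\ne q_0)\sim-\tfrac{16}{3}(2\log\log n)^{3/4}.$$
*The error then decays more slowly than every negative power of $\log n$.*

*(iii) Let $\rho_n=(\frac32\log n)^{2/3}$ and $d_n=\beta_{p/n}\,n^{-2/3}(\rho_n+\kappa\rho_n^{1/4})$, with $\kappa\in\mathbb R$. Then $\sum_n\mathbb P(\hat q_n\ne q_0)$ is finite if $\kappa>4\sqrt2/3$ and infinite if $\kappa<4\sqrt2/3$.*

*Proof.* Parts (i) and (ii) follow from $r_n\sim n^{2/3}d_n/\beta_c$. In (iii) we have $J(r_n)=\log n+\kappa\rho_n^{3/4}+O(1)$, so
$$\mathbb P(\hat q_n\ne q_0)=\frac1n\exp\Big\{\Big(\frac{4\sqrt2}{3}-\kappa+o(1)\Big)\sqrt{\tfrac32\log n}\Big\},$$
and the claim follows. ∎

The theorem of [1] is stated almost surely, while its proof gives convergence in probability. By (iii) and the Borel–Cantelli lemmas, almost sure convergence holds for $\kappa>4\sqrt2/3$, however the samples of different sizes are coupled. It fails for $\kappa<4\sqrt2/3$ if these samples are independent.

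## 4. Case of Distinct Spikes and Unknown Variance

When $\sigma^2$ is unknown, the iterative algorithm of [1] replaces it by one of the averages
$$\hat\sigma_j^2=\frac1{p-j}\sum_{i>j}\lambda_{n,i},\qquad0\le j\le\bar q ,$$
with an index $j$ chosen from the data. To first order, this does not change the error probability.

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, relation (3.1) remains true when $\sigma^2$ is replaced in (2.2) by $\hat\sigma^2_{j}$, for any data-dependent $j\in\{0,\dots,\bar q\}$.*

*Proof.* *The white case.* Let $\Sigma=\operatorname{tr}(W^\top W)/(Nm)$, which is distributed as $\chi^2_{Nm}/(Nm)$. The ratio $(\xi_1-\xi_2)/\Sigma$ depends only on the direction of $W$, so it is independent of $\Sigma$. Let $\tilde G$ be its tail function. We claim that $\tilde G(r)\sim G(r)$ for every admissible $r$.

Since $r^{3/2}=o(n)$, we can choose $\gamma>0$ with $n\gamma\to\infty$ and $r^{3/2}\gamma\to0$. By (3.15), $G(r(1\pm\gamma))\sim G(r)$. The inequality
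$$G(r(1-\gamma))\ge\tilde G(r)\,\mathbb P(\Sigma\ge1-\gamma)$$
gives $\tilde G(r)\le(1+o(1))G(r)$. In the other direction,
$$G(r(1+\gamma))\le\tilde G(r)+\mathbb E\big[\tilde G(r/\Sigma);\,1+\gamma<\Sigma\le2\big]+\mathbb P(\Sigma>2).$$
The last term is at most $e^{-n^2/C}$. By the upper bound just proved and (3.15), the middle term is at most
$$CG(r)\,\mathbb E\big[e^{Cr^{3/2}(\Sigma-1)};\,\Sigma>1+\gamma\big].$$
This is $o(G(r))$, because $\mathbb Ee^{n(\Sigma-1)}$ is bounded, $r^{3/2}=o(n)$ and $n\gamma\to\infty$. The claim follows. In particular, $\tilde G$ also satisfies (3.15).

*The case with spikes.* Outside an event of probability $e^{-n/C}$, we have $\Sigma\in[1/2,2]$, $\lambda_{n,1}\le C$ and $|\operatorname{tr}\mathsf S_n-(p-q_0)\Sigma|\le C$. Then $|\hat\sigma_j^2-\Sigma|\le C/n$ for all $j\le\bar q$. By (3.14), underestimation remains exponentially unlikely.

Note that $r/n=o(1/\omega)$. By Lemma 3.8, the probability of $\{\delta_{n,q_0+1}\ge\hat\sigma_j^2d_n\}$ therefore lies, up to $e^{-n/C}$, between the two numbers $\mathbb E\,\tilde G(r\pm C(U+1)/\omega)$. As in Section 3.3, both are equivalent to $\Pi(r)$. ∎

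## 5. Comparison with Two Related Results

### 5.1. Rule of Kritchman & Nadler and comparison

A rule of the type used in [4], with known variance and margin $d_n$, is
$$\check q_n=\#\{j:\ \lambda_{n,j}>\sigma^2(x_+/n+d_n)\}.$$
The argument of Section 3.3, with $\mathbb P(\xi_1>r)$ in place of $G(r)$, gives $\mathbb P(\check q_n\ne q_0)\sim\mathbb P(\xi_1>r_n)$. Under the assumptions of Theorem 3.1 we therefore have
$$\frac{\mathbb P(\hat q_n\ne q_0)}{\mathbb P(\check q_n\ne q_0)}\sim\mathbb Ee^{-\theta Z}=\exp\Big\{\Big(\frac{4\sqrt2}{3}+o(1)\Big)r_n^{3/4}\Big\}.$$
So calibrating $d_n$ with the tail of the largest eigenvalue understates the error of the gap rule by an unbounded factor. This comparison concerns equal margins and fixed spikes. It does not rank the two rules for spikes approaching $1+\sqrt c$.

### 5.2. Formula of Perret & Schehr and comparison

For a general admissible sequence, (3.2) evaluates $\mathbb Ee^{-\theta Z}$ only at the logarithmic level. For the limiting gap, every factor can be made explicit.

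**Theorem 5.1.** *For the GOE edge process, as $r\to\infty$,*
$$\mathbb P(a_1-a_2\ge r)\sim\mathbb P(a_1>r)\;\mathbb E\,e^{-\sqrt r\,a_1},\tag{5.1}$$
*and (1.1) holds.*

*Proof.* Fix $r>0$ and let $n\to\infty$. The law of $a_1-a_2$ has no atom, so $G(r)\to\mathbb P(a_1-a_2\ge r)$. Since $\Phi$ is nonincreasing and vanishes beyond $1/\epsilon$, (3.12) implies $\Phi(s)\le Ce^{-s^3/C}$ for all $s\ge0$. By uniform integrability,
$$\Pi(r)\to\frac{e^{-\frac23r^{3/2}}}{4\sqrt\pi\,r^{3/4}}\,\mathbb Ee^{-\sqrt r\,a_1}.$$

Given $r_j\to\infty$, choose $n_j$ so large that both limits are attained at $r_j$ within a factor $1\pm1/j$, and that $r_j=o(n_j^{2/3})$. Proposition 3.7 along $n_j$, together with Proposition 3.3, gives (5.1).

Now let $\theta=\sqrt r$ and $s_0=\sqrt{8\theta}$. In the integral $\theta\int e^{\theta s}\,\mathbb P(a_1\le-s)\,ds$, insert Proposition 3.3 and substitute $s=s_0+2v/\sqrt{s_0}$. The exponent is concave in $s>0$, and for fixed $v$ it equals
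$$\frac23\theta s_0-\frac{s_0^{3/2}}{3\sqrt2}-\frac{v^2}{2}-\frac{v}{\sqrt2}+o(1).$$
Laplace's method yields
$$\mathbb Ee^{-\theta a_1}\sim\tau_1\sqrt{8\pi}\,e^{1/4}\,\theta\,s_0^{-9/16}\exp\Big(\frac23\theta s_0-\frac{s_0^{3/2}}{3\sqrt2}\Big).$$
Substituting $s_0=2^{3/2}r^{1/4}$ and multiplying by the right tail of $a_1$ gives (1.1). ∎

The first term in the exponent of (1.1) confirms the prediction of [7] for real matrices. The term in $r^{3/8}$ has no counterpart in the unitary case, where [6] gives the density of the gap as asymptotic to
$$\frac{e^{\zeta'(-1)}}{2^{91/48}\sqrt\pi}\;r^{-21/32}\exp\Big(-\frac43r^{3/2}+\frac{8\sqrt2}{3}r^{3/4}\Big).\tag{5.2}$$

## 6. Case of Equal Spikes

Distinctness of the spikes was used only in (3.14). For arbitrary multiplicities and admissible $r_n$, we therefore still have $\mathbb P(\delta_{n,q_0+1}\ge\sigma^2d_n)\sim\Pi(r_n)$. Hence
$$\mathbb P(\hat q_n\ne q_0)\ge(1-o(1))\,\Pi(r_n),$$
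and the same bound holds with the estimated variance of Section 4. It need not be sharp, because a gap between two equal spikes may fall below the threshold; see [2].

## 7. Extension to Other Ensembles

Formula (5.1) suggests that, for a general Dyson index $\beta$ and in the normalization of [13], the tail of the first gap is equivalent to
$$\mathbb P(TW_\beta>r)\,\mathbb Ee^{-\beta\sqrt r\,TW_\beta},$$
where $TW_\beta$ has the Tracy–Widom law. For $\beta=2$ this expression agrees with the integral of (5.2), including the constant. We have proved it only for $\beta=1$. For other values, $D(x)^\beta$ replaces $D(x)$ in (3.3), and the equation of Lemma 3.4 no longer closes. The corresponding questions for non-Gaussian data and for a non-white noise covariance are also left open.

## References

[1] D. Passemier and J.-F. Yao, On determining the number of spikes in a high-dimensional spiked population model, *Random Matrices Theory Appl.* 1 (2012); arXiv:1104.2677.

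[2] D. Passemier and J.-F. Yao, Estimation of the number of spikes, possibly equal, in the high-dimensional case, *J. Multivariate Anal.* 127 (2014).

[3] A. Onatski, Determining the number of factors from empirical distribution of eigenvalues, *Rev. Econ. Stat.* 92 (2010).

[4] S. Kritchman and B. Nadler, Determining the number of components in a factor model from limited noisy data, *Chemom. Intell. Lab. Syst.* 94 (2008).

[5] N. S. Witte, F. Bornemann and P. J. Forrester, Joint distribution of the first and second eigenvalues at the soft edge of unitary ensembles, *Nonlinearity* 26 (2013).

[6] A. Perret and G. Schehr, Near-extreme eigenvalues and the first gap of Hermitian random matrices, *J. Stat. Phys.* 156 (2014).

[7] A. Perret and G. Schehr, The density of eigenvalues seen from the soft edge of random matrices in the Gaussian β-ensembles, arXiv:1506.00245.

[8] A. Comtet, P. Le Doussal and N. R. Smith, The Tracy–Widom distribution at large Dyson index, arXiv:2510.14433.

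[9] J. Baslingker, R. Basu, S. Bhattacharjee and M. Krishnapur, Optimal tail estimates in β-ensembles and applications to last passage percolation, arXiv:2405.12215.

[10] Large-gap asymptotics for β-ensembles, preprint, arXiv:2612.43767.

[11] J. Baik and J. W. Silverstein, Eigenvalues of large sample covariance matrices of spiked population models, *J. Multivariate Anal.* 97 (2006).

[12] I. M. Johnstone, On the distribution of the largest eigenvalue in principal components analysis, *Ann. Statist.* 29 (2001).

[13] J. Ramírez, B. Rider and B. Virág, Beta ensembles, stochastic Airy spectrum, and a diffusion, *J. Amer. Math. Soc.* 24 (2011).

[14] C. A. Tracy and H. Widom, On orthogonal and symplectic matrix ensembles, *Comm. Math. Phys.* 177 (1996).

[15] J. Baik, R. Buckingham and J. DiFranco, Asymptotics of Tracy–Widom distributions and the total integral of a Painlevé II function, *Comm. Math. Phys.* 280 (2008).

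[16] A. Bloemendal and B. Virág, Limits of spiked random matrices I, *Probab. Theory Related Fields* 156 (2013).

[17] I. Rumanov, Classical integrability for beta-ensembles and general Fokker–Planck equations, *J. Math. Phys.* 56 (2015).

[18] S. Karlin and Y. Rinott, Classes of orderings of measures and related correlation inequalities I, *J. Multivariate Anal.* 10 (1980).

[19] I. Dumitriu and A. Edelman, Matrix models for beta ensembles, *J. Math. Phys.* 43 (2002).

[20] A. Prékopa, On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)* 34 (1973).

[21] F. Benaych-Georges, A. Guionnet and M. Maïda, Fluctuations of the extreme eigenvalues of finite rank deformations of random matrices, *Electron. J. Probab.* 16 (2011).

[22] S. McKeown and S. Nakajima, On the most likely geodesic in last passage percolation, arXiv:2608.11378.
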